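# A quasi-polynomial dichotomy for binary constraint problems with unary costs and a forbidden pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forbidding a small pattern in the coloured micro-structure is a standard way to define a hybrid class of constraint problems. Cooper and Živný asked whether hybrid classes with crisp binary constraints and arbitrary soft unary constraints admit a complexity dichotomy. We classify all such classes defined by a single forbidden pattern, where patterns are unordered and their occurrences are injective. This includes every induced substructure and every unmergeable pattern. We exhibit three patterns on six points with the following property. If each component of the forbidden pattern occurs in one of them, then the class is solvable in quasi-polynomial time, with no bound on the domain size. Otherwise it is NP-hard on domains of size three. For connected patterns and any fixed domain size of at least three, we obtain a P/NP-hard dichotomy. We also give a P/NP-hard dichotomy for finite sets of patterns with one point per variable.

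## 1 Introduction

The complexity of the constraint satisfaction problem (CSP) is well understood when only the constraint language is restricted [1, 2]. The same is true, for bounded arity, when only the constraint graph is restricted [3]. Much less is known about *hybrid* classes, which restrict the two together. The usual way to describe such a class is to forbid a *pattern*: a small configuration of compatible and incompatible assignments. The broken-triangle property [4] and the crisp joint-winner property [5] are both of this kind.

This paper concerns problems whose binary constraints are crisp and whose unary constraints are arbitrary cost functions. Takhanov proved a P/NP-hard dichotomy for their language classes [6]. Cooper and Živný identified several tractable hybrid classes, and asked whether there is a corresponding hybrid dichotomy [5, Section 3]. They also asked which other properties of $k$-variable subproblems guarantee tractability [5, Section 6].

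Later classifications restrict the size or the form of the pattern. With unary costs, the rules on three assignments to three variables have been classified [7]. Without costs, there are dichotomies for patterns that contain only incompatibilities [8] and for patterns on two constraints [9]. There is also a partial classification of the monotone patterns solved by singleton arc consistency [10].

For graphs, the analogous question was settled up to quasi-polynomial time by Gartland et al. [11]: maximum weight independent set in $H$-free graphs is either NP-hard or solvable in quasi-polynomial time. That theorem does not transfer directly, because the micro-structure complements in our classes contain every graph as an induced subgraph (Example 4.4).

**Contributions** Our main result, Theorem 4.2, classifies all unordered patterns under injective occurrence. A pattern may have any size and any mixture of compatible, incompatible and unspecified pairs. The answer is determined by three patterns $P_1,P_2,P_3$. Let $N$ be the total size of the domains.

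- If each component of the forbidden pattern occurs in some $P_i$, then an optimal solution can be found in time $N^{O(\log^2N)}$.
- If, in addition, the pattern is connected and the domain size is fixed, then polynomial time suffices.
- If some component occurs in no $P_i$, then the problem is NP-hard on domains of size three.

Thus the dichotomy question is answered for a single pattern up to quasi-polynomial time, and exactly for a connected pattern over a fixed domain of size at least three. We do not prove a polynomial bound for all the remaining positive cases. We do prove one for patterns with one point per variable (Theorem 3.2). For domain size at least three, this extends the crisp classification of [7] from triangles to any number of variables.

The main tool is a directed graph that records how two solutions differ. We show that, in the absence of some $P_i$, each component of this graph has one of three forms. For each form we show how to recover an optimal solution after one domain value has been deleted.

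Several ingredients come from earlier work. Branching on assignments with many conflicts follows Bacsó et al. [12]. The reduction to connected patterns adapts a theorem of Gartland and Lokshtanov [13], using a counting argument in the style of [14]. Section 3 adapts a covering technique of Lozin, Mosca and Brandstädt [15, 16]. The layered case of Lemma 4.8 is a coarse form of the round decomposition of locally semicomplete digraphs [17]. The hardness gadgets are variants of those in [5, 8, 9].

Section 2 fixes notation. Section 3 deals with patterns that have one point per variable. Section 4 states the main theorem and gives examples, structural results, the algorithm and the matching hardness proof. Section 5 closes with open problems.

## 2 Preliminaries

An *instance* has a finite set $V$ of variables with disjoint finite domains $D_v$. The elements of the domains are called *points*, and each has a non-negative rational cost. (Points of infinite cost are deleted.) Two points of different variables are either *compatible* or in *conflict*. We write $N$ for the number of points and $d$ for the maximum domain size.

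An *assignment* $s$ to a set of variables chooses a point $s_v\in D_v$ for each of them. We identify $s$ with its set of points, and write $s|Y$ for its restriction to $Y$. It is a *partial solution* if it contains no conflict, and a *solution* if it also assigns all of $V$. The task is to find a solution of minimum total cost, or to report that none exists. A *subinstance* is obtained by deleting variables and points.

We assume that distinct sets of points have distinct costs. To achieve this, scale the costs to integer multiples of $2^{N+1}$ and add $2^i$ to the cost of the $i$th point. Every satisfiable subinstance then has a unique optimum. Running times omit a factor polynomial in the bit length of the costs.

For $z\in D_v$, let $\Gamma[z]$ consist of $D_v$ and all points in conflict with $z$. Put $\Gamma[S]=\bigcup_{z\in S}\Gamma[z]$. To *branch* on $z$ is to consider two cases. Either $z$ is deleted, or $z$ is *selected* for the solution, in which case $v$ and $\Gamma[z]$ are removed. Enforcing *arc consistency* means repeatedly deleting any point that conflicts with the whole domain of another variable. This preserves all solutions.

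A *pattern* consists of variables, each with a non-empty finite set of points. Each pair of points of different variables is *positive*, *negative* or unspecified. An *occurrence* of a pattern in an instance is an injective map on points such that:

1. two points share a variable if and only if their images do;
2. positive pairs are mapped to compatible pairs, and negative pairs to conflicts.

Occurrence in another pattern is defined in the same way. An instance is *$P$-free* if $P$ does not occur in it, and this property passes to subinstances. Join two variables of $P$ when there is a negative pair between them. The subpatterns on the components of the resulting graph are the *components* of $P$, and $P$ is *connected* if it has only one.

The induced substructures of [5] are the patterns with no unspecified pair. Later papers, such as [9, 10], allow an occurrence to merge two points of a variable. A pattern is *unmergeable* if, for any two points of a variable, some third point is positive with one and negative with the other. For these patterns the two notions of occurrence agree.

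We use three standard results. Adjacency, connectivity and independence in a directed graph always refer to the underlying undirected graph.

**Fact 2.1.** *A directed graph with $m\ge1$ vertices and independence number at most 20 has a closed out-neighbourhood, and also a closed in-neighbourhood, of size at least $m/40$.*

Indeed, by Turán's theorem the average degree is at least $m/20-1$.

**Fact 2.2** (Sauer–Shelah [18]). *Let $\mathcal S$ be a family of subsets of an $n$-element set. If there is no $h$-element set $G$ with $\{S\cap G:S\in\mathcal S\}=2^G$, then $|\mathcal S|\le(n+1)^h$.*

A *module* of a graph is a set of vertices such that each outside vertex is adjacent to all of it or to none of it.

**Fact 2.3** (Gallai [19]; see also [20]). *Suppose that a graph with at least two vertices and its complement are both connected. Then its maximal proper modules, which we call* parts, *partition the vertices. Some induced path on four vertices meets four different parts. Any two edges that join different parts are linked by a sequence of edges in which consecutive edges form an induced path on three vertices.*

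## 3 Patterns with one point per variable

Let $\Lambda$ be the pattern with points $a,b,c$ in three different variables, where $ab$ and $ac$ are negative and $bc$ is positive. The $\Lambda$-free instances are those with the crisp joint-winner property, and they are solvable in polynomial time [5, Example 5.2 and Theorem 5.15]. Let $k\Lambda$ consist of $k$ copies of $\Lambda$ on disjoint sets of variables, with all pairs between different copies positive.

**Lemma 3.1.** *In a $k\Lambda$-free instance one can compute, in time $N^{O(k)}$, a family of $\Lambda$-free sets of points such that every partial solution is contained in one of them.*

*Proof.* For $k=1$, take the set of all points. Let $k>1$. For each occurrence $H$ of $\Lambda$, the points outside $\Gamma[H]$ form a $(k-1)\Lambda$-free subinstance, whose family we compute recursively. For each member $C'$ of that family and each partial solution $s_0$ with at most five points, form the set
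$$s_0\cup(C'\setminus\Gamma[s_0]).$$
It is $\Lambda$-free, since the points of $s_0$ have no conflicts in it. Extend each of these sets, and also the empty set, to a maximal $\Lambda$-free set. These maximal sets form our family.

We show by induction on $|s|$ that every partial solution $s$ is covered. Take $z\in s$ and a member $C\supseteq s\setminus\{z\}$. If $z\notin C$, then $C\cup\{z\}$ contains an occurrence $H$ of $\Lambda$ that uses $z$. Each of the other two points of $H$ conflicts with at most one point of $s\setminus\{z\}$, because $C$ is $\Lambda$-free. Each also shares its variable with at most one point of $s$. Hence $s_0=s\cap\Gamma[H]$ has at most five points. The rest of $s$ lies in some $C'$ computed for $H$ and avoids $\Gamma[s_0]$. So $s$ is covered. □

**Theorem 3.2.** *Let $\mathcal F$ be a finite set of patterns, each with one point per variable. If some member of $\mathcal F$ occurs in some $k\Lambda$, then instances avoiding all members of $\mathcal F$ are solvable in polynomial time. Otherwise it is NP-complete to decide whether such an instance has a solution, even when $d\le3$.*

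*Proof.* In the first case, solve the $\Lambda$-free subinstances given by Lemma 3.1 and take the best solution.

For the second case, recall that satisfiability is NP-complete when clauses have at most three literals and each literal occurs at most twice [21]. Introduce a Boolean variable for each propositional variable. For each clause introduce a variable whose points are its literals, and let each literal conflict with the truth value that falsifies it. The conflicts form disjoint paths with at most three points. So any pattern with one point per variable that occurs in this instance also occurs in some $k\Lambda$. □

## 4 Arbitrary patterns

**Definition 4.1.** The pattern $F$ has three variables, with points $\{a,a'\}$, $\{b,b'\}$ and $\{c,c'\}$. Its pairs are as follows, and $a'c'$ is unspecified.

| Between | Negative | Positive |
|---|---|---|
| $\{a,a'\}$ and $\{b,b'\}$ | $ab$ | $ab',\ a'b,\ a'b'$ |
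| $\{a,a'\}$ and $\{c,c'\}$ | $ac$ | $ac',\ a'c$ |
| $\{b,b'\}$ and $\{c,c'\}$ | none | all four pairs |

The patterns $P_1$, $P_2$ and $P_3$ are obtained from $F$ by making one further pair unspecified: $a'b'$ for $P_1$, $ab'$ for $P_2$, and $a'b$ for $P_3$.

**Theorem 4.2.** *Let $P$ be a fixed pattern, and consider $P$-free instances with crisp binary constraints and arbitrary unary costs.*

1. *If every component of $P$ occurs in one of $P_1,P_2,P_3$, then these instances are solvable in time $N^{O(\log^2N)}$.*
2. *If, moreover, $P$ is connected, then they are solvable in polynomial time for every fixed $d$.*
3. *If some component of $P$ occurs in none of $P_1,P_2,P_3$, then the problem is NP-hard, even when $d\le3$.*

### 4.1 Examples

**Example 4.3.** The pattern $\Lambda$ occurs in each $P_i$. So each of the three classes contains all crisp joint-winner instances, including ALLDIFFERENT with unary costs. The $P_2$-free and $P_3$-free classes also contain every instance whose non-trivial constraints are bijections. The unordered broken-triangle pattern has two points of one variable that both lie in negative pairs. It therefore falls under part 3, in agreement with [5, Theorem 4.6].

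**Example 4.4.** Given a graph $G$, take a Boolean variable for each vertex. Let all the points 0 conflict with each other, and let the points 1 conflict along the edges of $G$. No two variables have four compatible pairs, so the instance avoids $P_1$, $P_2$ and $P_3$. Its micro-structure complement contains $G$ as an induced subgraph.

### 4.2 Structure of the difference between two solutions

Throughout this subsection the instance is $F$-free. This holds whenever it is $P_i$-free for some $i$.

Let $s,t$ be partial solutions on the same variables. The *difference graph* $\Delta(s,t)$ has as vertices the variables $v$ with $s_v\ne t_v$. It has an arc $p\to q$ when $s_p$ conflicts with $t_q$. An edge is *double* if it carries arcs in both directions, and *simple* otherwise.

Note that $\Delta(t,s)$ is the reverse of $\Delta(s,t)$, and that induced subgraphs of difference graphs are difference graphs. Exchanging the values of $s$ and $t$ on a union of components gives two partial solutions with the same total cost.

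**Lemma 4.5.** *An induced path in a difference graph either consists of double edges or is a directed path of simple edges.*

*Proof.* It suffices to consider an induced path $v,p,w$ in which $vp$ is simple. After interchanging $s$ and $t$ if necessary, we have $p\to v$. If also $p\to w$, then $F$ occurs with
$$(a,a',b,b',c,c')=(s_p,t_p,t_v,s_v,t_w,s_w).$$
Hence $pw$ is simple and directed from $w$ to $p$. □

A set of vertices is *closed* if no arc leaves it. A *root* of a directed graph is a vertex that can be reached from every vertex by a directed path.

**Lemma 4.6.** *In a difference graph, no path joins two disjoint closed sets. Every connected difference graph has a root.*

*Proof.* A shortest path between the two sets is induced. Its first edge is simple and points into one set, and its last edge is simple and points into the other. This is impossible by Lemma 4.5. It follows that a connected difference graph has exactly one closed strong component, and any vertex of that component is a root. □

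The next lemma allows a single point to represent a whole connected set.

**Lemma 4.7.** *Let $s,t$ be solutions, and let $Y$ induce a connected subgraph of $\Delta(s,t)$ with root $r$. Let $y\notin Y$ be a variable such that $s_y$ is compatible with $t|Y$. If $z\in D_y$ is compatible with $t|Y$ and with $s_r$, then $z$ is compatible with $s|Y$.*

*Proof.* Suppose not. Following a directed path to $r$, we find an arc $p\to q$ in $Y$ such that $z$ conflicts with $s_p$ but not with $s_q$. In particular $z\ne s_y$. In the difference graph of $\{s_p,s_q,s_y\}$ and $\{t_p,t_q,z\}$, the path $q,p,y$ is induced. It contains the arc $p\to q$ and the simple edge $p\to y$, contrary to Lemma 4.5. □

**Lemma 4.8.** *Let $\Delta$ be a connected difference graph with vertex set $X$, and let $x\in X$. Then $\Delta$ has at least one of the following forms.*

- ***Compact.*** *Its independence number is at most 20, or $X$ splits into two non-empty sets with a double edge between every pair across them.*
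- ***Layered.*** *There is a partition of $X$ into layers $Y_1,\dots,Y_m$ with $m\ge6$ and $x\in Y_1$. Each layer is connected and has independence number at most 20. Every arc starting in $Y_i$ ends in $Y_i\cup Y_{i+1}$, with indices modulo $m$.*
- ***Symmetric.*** *The hypotheses of Fact 2.3 hold, and all edges between different parts are double.*

*Proof.* Assume that the independence number exceeds 20.

Suppose first that the complement is disconnected. Some component $X'$ of the complement contains an independent triple of $\Delta$. Let $v\notin X'$. Any two non-adjacent vertices of $X'$ form an induced path with $v$. By Lemma 4.5, the edges between $v$ and $X'$ are therefore all double or all simple. If they were simple, two of the edges to the triple would both enter or both leave $v$, which the lemma forbids. So $\Delta$ is compact.

Otherwise Fact 2.3 applies. By Lemma 4.5, the edges between different parts are all double or all simple. In the former case $\Delta$ is symmetric, so assume the latter.

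Let $Y$ be a part. Since the graph and its complement are connected, there are adjacent $v,w\notin Y$ such that $v$ is adjacent to $Y$ and $w$ is not. Applying Lemma 4.5 to the paths $y,v,w$ with $y\in Y$ shows that all edges between $Y$ and $v$ have the same direction. A second application shows that $Y$ is a clique. An induced path on three vertices thus meets three parts. Consequently:

(∗) Every induced path with at least two edges is a directed path of simple edges.

Let $L_j$ be the set of vertices at distance $j$ from $x$. Let $A_j\subseteq L_j$ consist of those reached from $x$ by a directed path of length $j$. Let $B_j\subseteq L_j$ consist of those that reach $x$ by such a path. By (∗), $L_j=A_j\cup B_j$, and the following holds for $j\ge1$:

(∗∗) An edge between $A_j$ and $L_{j+1}$ is simple and directed into $A_{j+1}$. An edge between $B_j$ and $L_{j+1}$ is simple and directed out of $B_{j+1}$.

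Each $A_j$ is a clique. For $j=1$ this follows from (∗). For $j>1$, two non-adjacent vertices of $A_j$ would be joined by an induced path through the clique $A_{j-1}$. Both end edges of this path would point outwards, contrary to (∗). Likewise each $B_j$ is a clique.

Suppose that, for some $h\ge2$, the sets $A_h$ and $B_h$ intersect or are joined by an edge. Take the least such $h$. Then $L_h$ is connected, and we claim that $L_{h+2}$ is empty. If not, by symmetry there is a simple edge $y\to z$ with $y\in A_{h+1}$ and $z\in A_{h+2}$. Choose a directed path $b_h\to\dots\to b_1\to x$ with $b_j\in B_j$. The set
$$\{x,b_1,\dots,b_{h-1}\}\cup L_h\cup\{y,z\}$$
is connected, so it contains an induced path from $x$ to $z$. This path begins with $xb_1$ and ends with $yz$. The arcs $b_1\to x$ and $y\to z$ contradict (∗), which proves the claim.

Take as layers, in this order,
$$L_0\cup L_1,\quad A_2,\dots,A_{h-1},\quad L_h\cup L_{h+1},\quad B_{h-1},\dots,B_2.$$
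If there is no such $h$, take $L_0\cup L_1$, then the non-empty $A_j$ with $j\ge2$ in increasing order, then the non-empty $B_j$ with $j\ge2$ in decreasing order. By (∗∗) and the choice of $h$, every arc stays in its layer or enters the next one. Each layer is connected and is covered by four cliques. There are at least six layers, since the independence number exceeds 20. □

### 4.3 Re-optimisation after deleting a point

In this subsection the instance is $P_i$-free for some $i$, and $d\ge2$. We are given its optimum $J$ and a variable $x$. We seek the cheapest solution $M$ with $M_x\ne J_x$.

Put $\ell=\lceil40\ln N\rceil$. Let $\mathcal E$ be a family of sets of points, each disjoint from $J$. We call $\mathcal E$ *adequate* if, for every $Q\subseteq V$ with $|Q|\le\ell$, some member of $\mathcal E$ contains $\Gamma[J|Q]\setminus J$.

**Proposition 4.9.** *Let $\mathcal E$ be adequate. Suppose that an oracle solves every subinstance whose points all lie in one member of $\mathcal E$. Then we can find $M$, or determine that it does not exist, using $|\mathcal E|^{O(1)}N^{O(\log d)}$ time and oracle calls.*

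The algorithm generates candidates and returns the cheapest one that is a solution avoiding $J_x$. We therefore need only show that $M$, if it exists, is among the candidates.

Let $\Delta=\Delta(M,J)$, with vertex set $X$. This graph is connected. Otherwise, an exchange on a component not containing $x$ would make both $M$ and $J$ strictly more expensive while preserving their total cost. So Lemma 4.8 applies.

We first treat the compact and layered forms. A *piece* is the set $X$ in the compact case, and any layer in the layered case. For $z\in D_v\setminus J$, let $K(z)$ consist of $v$ and all variables $q$ such that $z$ conflicts with $J_q$. Extend $K$ to sets of points by taking unions.

**Lemma 4.10.** *In time $N^{O(\log d)}$ we can compute a family $\mathcal K$ of subsets of $V$ that contains $K(M|Y)$ for every piece $Y$.*

*Proof.* Include $\emptyset$ and all sets $K(z)\cup K(z')$. This covers a compact graph that splits into two sets joined by double edges. Every other piece has independence number at most 20.

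Let $Y$ be such a piece, with root $r$, and put $w=M_r$. We claim that
$$K(M|Y)=Y\cup K(w).\tag{1}$$
Indeed, a variable $y\in K(M|Y)\setminus Y$ lies in the next layer, so it has no arc into $Y$. Lemma 4.7 with $z=J_y$ then gives $y\in K(w)$.

Try every point $w\notin J$, and put $W=V\setminus K(w)$. For $S\subseteq G\subseteq W$, call $S$ *good in $G$* if there are points $u_y\in D_y\setminus J$, for $y\in S$, such that:

- $K(u_y)\cap G\subseteq S$ for every $y\in S$;
- among any 21 members of $S$ there are distinct $y,y'$ with $y'\in K(u_y)$.

Choose a positive integer $h=O(\log d)$ with $dh\,2^{-h/80}<1/2$, and let $|G|=h$. By Fact 2.1, a good set of size at least $h/2$ contains a set $K(u)\cap G$ of size at least $h/80$, where $u$ is a point of a variable in $G$. There are at most $dh$ choices of $u$. So there are at most $dh\,2^{h-h/80}<2^{h-1}$ such good sets, and some subset of $G$ is not good.

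For $W'\subseteq W$, let $\mathcal S(W')$ consist of all $S\subseteq W'$ such that $S\cap G$ is good in $G$ for every $h$-element set $G\subseteq W'$. By Fact 2.2, this family has at most $(N+1)^h$ members. Membership can be tested exhaustively in time $N^{O(h)}$, and it is preserved under restriction to a subset of $W'$. We can therefore compute $\mathcal S(W)$ by adding one variable at a time.

By (1), the points $u_y=M_y$ show that $Y\setminus K(w)\in\mathcal S(W)$ when $w=M_r$. It thus suffices to add $S\cup K(w)$ to $\mathcal K$ for every $S\in\mathcal S(W)$. □

**Lemma 4.11.** *Within the bounds of Proposition 4.9, we can compute a list $\mathcal L$ of partial solutions that contains $M|Y$ for every piece $Y$.*

*Proof.* We first show that $M|Y$ lies in a member $E$ of $\mathcal E$. There is a set $Q\subseteq Y$ with $|Q|\le\ell$ such that every vertex of $Y$ belongs to $Q$ or has an arc into $Q$. If the independence number is at most 20, choose $Q$ greedily using Fact 2.1. In the remaining compact case, take one vertex from each side. Then $M|Y\subseteq\Gamma[J|Q]\setminus J$, as required.

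Let $Y^-$ be the layer preceding $Y$, or $\emptyset$ in the compact case. Both $Y$ and $Y^-$ are differences of two members of $\mathcal K$, because
$$Y_i=K(M|Y_i)\setminus K(M|Y_{i+1}).$$
Let $w$ and $u$ be the points of $M$ at roots of $Y$ and $Y^-$, respectively. We omit $u$ if $Y^-$ is empty. The algorithm tries all possibilities for $(Y,Y^-,E,w,u)$.

Let $R$ consist of the points of variables outside $Y\cup Y^-$ that are compatible with both $J|Y$ and $w$. Form the subinstance on $Y$ whose points are those in $E$ that are compatible with $u$, with $J|Y^-$ and with all of $R$. Obtain its optimum from the oracle, if there is one, and add it to $\mathcal L$.

Consider the correct choice. No arc enters $Y$ from outside $Y\cup Y^-$, so $M|Y$ is compatible with $R$ by Lemma 4.7. No arc goes from $Y$ to $Y^-$, so $M|Y$ is compatible with $J|Y^-$. Thus $M|Y$ is a solution of the subinstance.

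Conversely, let $T$ be any solution of the subinstance. The points of $M$ outside $Y\cup Y^-$ belong to $R$, so they are compatible with $T$. Lemma 4.7, applied to $Y^-$, shows that $T$ is also compatible with $M|Y^-$. Replacing $M|Y$ by $T$ therefore gives a solution of the whole instance, and it still avoids $J_x$. By the optimality of $M$, the optimum of the subinstance is $M|Y$. □

In the compact case, $M$ is obtained by overwriting $J$ with a single member of $\mathcal L$. In the layered case, many members must be assembled. The difficulty is that a cheap way of building the first layers might conflict with much later ones. The next lemma excludes this by an exchange argument.

**Lemma 4.12.** *If $\Delta$ is layered, then a set of candidates containing $M$ can be computed in time polynomial in $N$ and $|\mathcal L|$.*

*Proof.* A *frame* is a tuple $(\lambda_1,\dots,\lambda_6)$ of members of $\mathcal L$ on pairwise disjoint sets of variables $S_1,\dots,S_6$. Put $V'=V\setminus(S_2\cup S_5)$. An assignment $T$ to $V$ *fits* the frame if the following hold.

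- (a) $T$ agrees with $\lambda_3$ and $\lambda_4$, and agrees with $J$ on $S_1\cup S_2\cup S_5\cup S_6$.
- (b) $T|V'$ is a partial solution.
- (c) For $v\in V'\setminus(S_1\cup S_3)$, the point $T_v$ is compatible with $\lambda_2$ and $J|S_2$. For $v\in V'\setminus(S_4\cup S_6)$, it is compatible with $\lambda_5$ and $J|S_5$.
- (d) For $v\in V'\setminus S_1$, the point $T_v$ is compatible with $\lambda_1$. For $v\in V'\setminus S_3$, it is compatible with $J|S_3$.

Initially only $J$ is stored. The algorithm runs for $|V|$ rounds. In each round it forms all assignments obtained by overwriting a stored assignment with at most four members of $\mathcal L$, and records them as candidates. For each frame, it then stores only the cheapest of them that fits.

For $2\le i\le m-4$, let $H_i$ agree with $M$ on $Y_1\cup\dots\cup Y_i$ and with $J$ elsewhere. Let $\phi_i$ be the frame given by the restrictions of $M$ to
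$$(S_1,\dots,S_6)=(Y_{m-1},Y_m,Y_1,Y_i,Y_{i+1},Y_{i+2}).$$
Every arc stays in its layer or enters the next one, so $H_i$ fits $\phi_i$.

We claim that $H_i$ is the cheapest assignment that fits $\phi_i$. This proves the lemma: the algorithm stores $H_2,H_3,\dots,H_{m-4}$ in successive rounds, and then forms $M$.

Let $T$ fit $\phi_i$. Let $Z$ agree with $J$ on $Y_1\cup\dots\cup Y_i$ and with $M$ elsewhere. All conflicts within $Z$ involve $Y_m$, so $Z|V'$ is a partial solution. Consider
$$\Delta'=\Delta(T|V',Z|V').$$
On each of $S_1,S_3,S_4,S_6$, this graph coincides with $\Delta$ or with its reverse. So each of these four sets is connected in $\Delta'$.

The set $S_4$ is closed in $\Delta'$, because the arcs of $\Delta$ that leave $Y_i$ end in the omitted layer $Y_{i+1}$. The set $S_6$ is closed, because the arcs of $\Delta$ that enter $Y_{i+2}$ start in that same layer. By (d), $S_1$ and $S_3$ are closed in the reverse of $\Delta'$. By Lemma 4.6, $S_4$ and $S_6$ lie in different components of $\Delta'$, and so do $S_1$ and $S_3$.

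A loopless graph with two edges is bipartite. Hence some union of components contains exactly one of $S_1,S_3$ and exactly one of $S_4,S_6$. Exchange $T$ and $Z$ on this union.

One of the resulting partial solutions agrees with $M$ on $S_1\cup S_3$, and the other agrees with $J$ there. Extend the first by $M|S_2$ and the second by $J|S_2$. Assign $S_5$ in the same way, according to the values on $S_4\cup S_6$. These extensions create no conflict. For the remaining points of $T$ this is condition (c). For the remaining points of $Z$, and between $S_2$ and $S_5$, it holds because non-consecutive layers are non-adjacent.

We obtain two solutions of total cost $\mathrm{cost}(T)+\mathrm{cost}(Z)$. One of them contains $M_x$, so it costs at least as much as $M$. The other costs at least as much as $J$. Hence
$$\mathrm{cost}(T)+\mathrm{cost}(Z)\ \ge\ \mathrm{cost}(M)+\mathrm{cost}(J)\ =\ \mathrm{cost}(H_i)+\mathrm{cost}(Z),$$
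which proves the claim. □

So far we have used only that the instance is $F$-free. The symmetric case needs the stronger hypothesis.

**Lemma 4.13.** *If $\Delta$ is symmetric, then a set of candidates containing $M$ can be computed within the bounds of Proposition 4.9.*

*Proof.* Let $x_1,x_2,x_3,x_4$ be an induced path meeting four parts. Its edges are double, so $P_1$ occurs on $x_1,x_2,x_3$. The instance is therefore $P_2$-free or $P_3$-free. The algorithm tries all choices of the four points $M_{x_j}$, and we analyse the correct choice.

The *signature* of a variable $q$ is $\sigma(q)=\{j:q\in K(M_{x_j})\}$. Put
$$C_j=\{q:\sigma(q)\setminus\{j\}=\sigma(x_j)\setminus\{j\}\}.$$
For any two vertices of the path, some third vertex of the path is adjacent to exactly one of them. So the sets $C_j$ are disjoint. Each is a union of parts and contains the part of $x_j$. In particular, for $q\notin C_j$, the point $M_q$ conflicts with $J_{x_j}$ if and only if $j\in\sigma(q)$.

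Reduce the domain of each $x_j$ to $\{M_{x_j}\}$. For each $j$ and each $q\notin C_j$, keep a point of $q$ only if it behaves towards $J_{x_j}$ as just described for $M_q$. Then enforce arc consistency. Let $D'_q$ be the resulting domains, and note that $M$ survives.

Call a pair $p,q\in X$ *settled* if:

- every point of $D'_p$ is compatible with every point of $D'_q$;
- all or none of the points of $D'_p$ conflict with $J_q$;
- all or none of the points of $D'_q$ conflict with $J_p$.

By construction, $x_j,q$ is settled whenever $q\in X\setminus C_j$. We will show that every pair in different parts is settled, using the following observation.

(O) *Let $v,p,w$ lie in three different parts, with $v$ adjacent to exactly one of $p,w$. Suppose that $v,w$ is settled and that $M_p$ is compatible with $D'_w$. Then each $z\in D'_w$ conflicts with $J_p$ if and only if $p$ and $w$ are adjacent.*

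If $z=J_w$, then $M_p$ is compatible with $J_w$. So $p$ and $w$ are non-adjacent, and (O) holds. Otherwise compare $\{M_v,M_p,z\}$ with $\{J_v,J_p,J_w\}$. In their difference graph, $v$ has one double edge and one non-edge. By Lemma 4.5, the edge $pw$ is double or absent. So $z$ conflicts with $J_p$ exactly when $M_p$ conflicts with $J_w$. This proves (O).

*Case 1: the instance is $P_3$-free.* Let $v,p,w$ lie in three different parts, with $v$ adjacent to $p$ but not to $w$. We claim that if $v,p$ and $v,w$ are settled, then so is $p,w$.

Suppose that some $c\in D'_w\cup\{J_w\}$ conflicts with $a\in D'_p$ and is compatible with $a'\in D'_p$. By arc consistency, some $c'\in D'_w$ is compatible with $a$. Together with $b=J_v$ and $b'=M_v$, these points form an occurrence of $P_3$. So each such $c$ conflicts with all or none of $D'_p$. Arc consistency now shows that $D'_p$ and $D'_w$ are fully compatible, and (O) completes the proof of the claim.

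Partition $X$ into $C_1,\dots,C_4$ and the remainder. If $p$ and $w$ lie in different classes, then for some $j$ both lie outside $C_j$ and $x_j$ is adjacent to exactly one of them. By the claim, all pairs in different classes are settled.

While some class is not a module, split it according to adjacency to an outside vertex that has both a neighbour and a non-neighbour in it. The classes remain unions of parts, and by the claim all pairs in different classes remain settled. At the end each class is a proper module, and hence a single part.

*Case 2: the instance is $P_2$-free.* Call $y$ *fixed* if $D'_y=\{M_y\}$. Let $y,p,v$ be an induced path through three parts, where $p$ and $v$ are fixed and $y,v$ is settled. Then $y$ is fixed. Indeed, a second point $b'\in D'_y$ would give an occurrence of $P_2$ with
$$(a,a',b,c,c')=(J_p,M_p,M_y,M_v,J_v).$$

We maintain a union of parts $S\supseteq\{x_1,\dots,x_4\}$ with three properties. It is connected by edges between different parts, all its vertices are fixed, and every pair between $S$ and $X\setminus S$ is settled.

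Initially, let $S$ consist of the vertices whose signature is neither empty nor $\{1,2,3,4\}$. Every $y\in S$ is the end of an induced path $y,x_j,x_k$ with $y\notin C_j\cup C_k$, so $y$ is fixed. A vertex $w\in X\setminus S$ is adjacent to both or neither of $x_j,x_k$. One of these two is therefore adjacent to exactly one of $y,w$. By arc consistency and (O), the pair $y,w$ is settled.

If $S\ne X$, then $S$ is not a module. Let $S'$ be the non-empty set of vertices outside $S$ that have both a neighbour and a non-neighbour in $S$. It is a union of parts. Each $y\in S'$ is the end of an induced path $y,p,v$ with $p,v$ in different parts of $S$, so $y$ is fixed. A vertex $w\in X\setminus(S\cup S')$ is adjacent to both or neither of $p,v$, so $y,w$ is settled as before. Replace $S$ by $S\cup S'$ and repeat. Eventually every vertex is fixed, and so every pair is settled.

*Completing the solution.* In both cases, each $q\in X$ has a neighbour $p$ in another part, and all of $D'_q$ conflicts with $J_p$. For $q\notin X$, the point $J_q=M_q$ survives. Hence
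$$X=\{q:J_q\notin D'_q\},$$
and the algorithm can compute this set.

Assign $J$ outside $X$ and delete the points that conflict with it. Split the remaining instance into the components of its constraint graph. Each component lies within one part. Its points therefore lie in $\Gamma[J_p]\setminus J$, where $p$ is any neighbour of that part, and so the oracle can solve it. Combining the answers gives the cheapest of a set of solutions that contains $M$ and avoids $J_x$. That solution is $M$.

A choice of the four points is abandoned if it leads to a component that lies in no member of $\mathcal E$. □

Proposition 4.9 follows from Lemma 4.8 and Lemmas 4.11–4.13.

### 4.4 Algorithm

*Proof of Theorem 4.2, parts 1 and 2.* Suppose first that the instance is $P_i$-free for some $i$. This is the case when $P$ is connected.

Such an instance can be solved by $O(N^2)$ applications of Proposition 4.9 to its subinstances. Given the optimum on the first $j$ variables, try each point $z$ of the next variable. Delete the points that conflict with $z$ one at a time, and re-optimise whenever a point of the current optimum is deleted. The best outcome over all $z$ gives the optimum on the first $j+1$ variables.

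For fixed $d$, let $\mathcal E$ have one member, the set of all points outside $J$. Every oracle call then has domain size at most $d-1$, and domain size one is trivial. Recursion gives total time $N^{O(d\log d)}$, which proves part 2.

For unbounded $d$, first branch on any point $z$ with $|\Gamma[z]|>N/(2\ell)$, and repeat until no such point remains. Here $N$ and $\ell$ keep their initial values. A branch has at most $N$ steps, of which at most $2\ell$ are selections. So there are $N^{O(\log N)}$ leaves. Solve each leaf as above, using
$$\mathcal E=\{\Gamma[J|Q]\setminus J:\ |Q|\le\ell\}.$$
This family has $N^{O(\log N)}$ members, each with at most $N/2$ points. The running time therefore satisfies
$$\tau(N)\le N^{O(\log N)}\,\tau(N/2),$$
and so $\tau(N)=N^{O(\log^2N)}$.

Finally, let $P$ have components $Q_1,\dots,Q_k$, each of which occurs in some $P_i$. Let $m_j\le N^6$ be the number of occurrences of $Q_j$. If some $m_j$ is zero, then the instance is $P_i$-free for some $i$, and we are done.

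Otherwise choose an occurrence of each $Q_j$ uniformly and independently at random. Say that two occurrences *touch* if they share a variable or have a conflict between them. Some two of the chosen occurrences touch, since otherwise together they would form an occurrence of $P$. Hence, for some $j\ne j'$, there is an occurrence of $Q_{j'}$ that touches at least $m_j/k^2$ occurrences of $Q_j$. For one of its points $z$, the set $\Gamma[z]$ meets at least $m_j/(6k^2)$ of them.

Find such a point by enumeration, branch on it, and repeat. No $m_j$ ever increases, and each selection multiplies one of them by at most $1-1/(6k^2)$. A branch therefore has $O(k^3\log N)$ selections and at most $N$ steps. This gives $N^{O(\log N)}$ leaves, each of which is $P_i$-free for some $i$. Part 1 follows. □

### 4.5 Maximality

*Proof of Theorem 4.2, part 3.* An instance that avoids a component of $P$ avoids $P$, so we may assume that $P$ is connected. We give four NP-hard families of instances with $d\le3$. We show that if $P$ occurs in a member of each family, then it occurs in some $P_i$.

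1. Encode minimum vertex cover with a Boolean variable for each vertex. The point 1 costs one, the point 0 costs nothing, and the points 0 of adjacent vertices conflict. If $P$ occurs here, then each variable of $P$ has at most two points, and at most one of them lies in a negative pair. Since $P$ is connected, its negative pairs, if there are any, form a connected graph that meets every variable.

2. Take the instances in the proof of Theorem 3.2. If $P$ also occurs here, then this connected graph is a path with at most three points. We can therefore name the points of $P$ using a subset of $a,a',b,b',c,c'$, grouped into variables as in $F$, so that the only possible negative pairs are $ab$ and $ac$.

3. Modify the first family by giving each vertex one copy for each incident edge. Link the copies by a path of equality constraints, put the cost on one copy, and impose each edge constraint on its own two copies. If $ab$ is negative and $a'b'$ is positive, then the corresponding Boolean constraint is not an equality, so it is an edge constraint. Each variable lies in only one edge constraint. Hence $a'b'$ and $a'c'$ are not both positive in $P$. By symmetry we may assume that $a'c'$ is not positive. Then $P$ is a subpattern of $F$.

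4. Encode vertex cover again, replacing each edge constraint by a new variable. Its three points are the three ways of covering the edge, and each is compatible with exactly the corresponding values of the two endpoints. Every non-trivial constraint is now the graph of a function. So $P$ cannot contain the negative pair $ab$ together with all three positive pairs $ab'$, $a'b$ and $a'b'$.

Thus $P$ occurs in $P_1$, $P_2$ or $P_3$. If it occurs in none of them, then one of the four families consists entirely of $P$-free instances. □

## 5 Conclusions

For crisp binary constraints with arbitrary unary costs, three patterns on six points decide the effect of forbidding any single pattern under injective occurrence. The resulting class is solvable in quasi-polynomial time or is NP-hard. We obtained polynomial time for connected patterns over a fixed domain, and for patterns with one point per variable. In every positive case, the negative pairs of the pattern form disjoint paths with at most three points, so each component has at most the conflicts of the joint-winner pattern.

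The classification does not cover patterns that carry an ordering, occurrences that merge points, or general finite sets of patterns.

Two questions remain. The first is whether every positive case of Theorem 4.2 is solvable in polynomial time. None of them is NP-hard unless all of NP has quasi-polynomial algorithms. The second is to classify induced substructures when there are no unary costs. Our algorithms still apply in that setting, but three of the four hardness constructions do not.
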